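# A Short Proof of the Exact Failure Law for Multi-Environment Jackknife+

Claude

*Autonomous unpublished manuscript*

## Abstract

The manuscript *Exact Coverage Frontiers for Multi-Environment Jackknife+* [3] determines the worst-case probability that a jackknife+ interval covers less than a $1-\alpha$ fraction of a new environment. We give a shorter, self-contained proof of the full theorem, including exact attainment and the absence of ties. The upper bound is a double count. For the lower bound, the original proof obtains incidence matrices from the Gale–Ryser theorem and removes ties by a perturbation estimate. We instead cut the periodic sequence $1,\dots,F,1,\dots,F,\dots$ into equal windows, where $F$ is the number of misses that constitutes failure. This gives an explicit open family of extremal examples that covers every parameter regime at once.

## 1 Introduction and problem statement

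In multi-environment prediction, data arrive in exchangeable blocks, with arbitrary dependence inside each block. A rule trained on $m$ blocks fails if it covers less than a $1-\alpha$ fraction of the responses in the next one. Duchi, Gupta, Jiang, and Sur [2] controlled this event for jackknife-minmax and raised the question of whether the endpoint quantiles of jackknife+ [1] could be used instead.

Theorem 3.1 of [3] settles the question by computing the worst-case failure probability for every pair of quantile ranks. The proof given there is the only earlier one we know. Most of its effort goes into sharpness. It builds a graph with prescribed outdegrees, finds column sums within two-sided bounds, realizes them by the Gale–Ryser theorem [4, 9], encodes the resulting matrices in a learner, and then perturbs the learner.

We prove the same theorem with two short lemmas and no outside result. There are three simplifications.

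- **Windows replace matrix realization.** Blocks are compared in pairs, and the block with the larger residual quantile wins. We give the winner errors of one size at *all* coordinates, so that wins impose no combinatorial constraint. Losses only need to be spread evenly over the coordinates, and consecutive windows of a periodic sequence do this.

- **One inequality governs both bounds.** We count losses and covered responses, rather than wins and missed responses. Both halves of the proof then rest on inequality (3.2), and the two branches of the formula need no separate treatment.

- **The examples form an open set.** The errors are only required to lie in $(0,1)$, $(1,2)$, or $(2,3)$. Ties can therefore be avoided without estimating the effect of a perturbation.

**Proof architecture.** A failing block has at most $L$ losses, for an explicit integer $L$ (Lemma 4.1). Conversely, any tournament can be realized so that every block with at most $L$ losses fails (Lemma 5.1). Among $N$ players, at most $\min\{N,2L+1\}$ can have so few losses, and a cyclic tournament attains this number. Exchangeability divides it by $N$.

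## 2 Setup and deterministic rank conventions

This section restates the model of [3] in terms of integer ranks. We write $[r]:=\{1,\dots,r\}$.

### 2.1 Exchangeable blocks and symmetric learners

Let $m,n\ge1$ and $N:=m+1$. The data are blocks

$$Z_i=\big((X^i_j,Y^i_j)\big)_{j\in[n]}\in(\mathcal X\times\mathbb R)^n,\qquad i\in[N],$$

where $\mathcal X$ is a standard Borel space. Their joint law is *exchangeable*, that is, unchanged by permuting the blocks. A *learner* maps a finite, possibly empty, list of blocks and a covariate to a real prediction. It is jointly measurable and ignores the order of the list.

### 2.2 The endpoint rule and its integer ranks

Given $\alpha\in(0,1)$ and $a,b\in[0,1)$, put

$$F:=\lfloor\alpha n\rfloor+1,\qquad t:=\lfloor a(n+1)\rfloor,\qquad \ell:=\lfloor bN\rfloor .$$

Note that $1\le F\le n$. A zero rank makes the interval of [3] the whole line, so the theorem concerns

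$$1\le t\le n,\qquad 1\le\ell\le m. \tag{2.1}$$

For $k\in[m]$, let $\widehat f_{-k}$ be fitted on $Z_1,\dots,Z_m$ with $Z_k$ left out. Let $S_k$ be the $t$th largest of the $n$ residuals $|Y^k_j-\widehat f_{-k}(X^k_j)|$. The *candidate* of block $k$ at a covariate $x$ is the closed interval

$$\big[\widehat f_{-k}(x)-S_k,\ \widehat f_{-k}(x)+S_k\big].$$

The prediction interval $\mathcal I_{a,b}(x)$ runs from the $\ell$th smallest left endpoint to the $\ell$th largest right endpoint of the $m$ candidates. It is closed, and it is empty if these endpoints cross. All ranks count multiplicity.

The rule *fails* if it covers less than a $1-\alpha$ fraction of the test block $Z_N$. Equivalently, $Y^N_j\notin\mathcal I_{a,b}(X^N_j)$ for at least $F$ indices $j$. Let $\Gamma_{m,n,\alpha}(a,b)$ be the supremum of the failure probability over all exchangeable laws and all learners, with $\mathcal X=[0,1]$.

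## 3 Exact failure law

The following is Theorem 3.1 of [3].

**Theorem 3.1 (Exact worst-case failure law).** *Under* (2.1),

$$\Gamma_{m,n,\alpha}(a,b)=\begin{cases}1,& t>F,\\[4pt] \min\Big\{1,\dfrac{2L+1}{N}\Big\},& t\le F,\end{cases}\qquad\text{where}\quad L:=\min\Big\{m,\Big\lfloor\frac{F(\ell-1)}{F-t+1}\Big\rfloor\Big\}\ \text{ for } t\le F. \tag{3.1}$$

*The upper bound is valid for every exchangeable law and learner on any standard Borel covariate space. For each choice of parameters, one learner and one finitely supported exchangeable law attain it. After an arbitrarily small perturbation, this example still attains it and has no residual, comparison, endpoint, or response-on-endpoint ties.*

The four kinds of ties are spelled out in Proposition 5.2. To treat the two branches together, set $L:=m$ when $t>F$, and put

$$D:=\max\{F-t+1,\,0\}.$$

In both branches, $L$ is the largest $c\in\{0,\dots,m\}$ such that

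$$cD\le F(\ell-1), \tag{3.2}$$

and the value in (3.1) is $\min\{N,2L+1\}/N$.

## 4 Upper bound

We let each block take a turn as the test block and count how many can fail. Say that *block $i$ fails* if the rule, trained on the other $m$ blocks, fails on $Z_i$.

For $i\ne k$, let $\widehat f_{ik}=\widehat f_{ki}$ be fitted on all blocks except $Z_i$ and $Z_k$. Let $R_{ik}$ be the $t$th largest of its residuals on $Z_i$. When block $i$ is tested, the candidate of block $k$ at coordinate $j$ is

$$C_{ikj}:=\big[\widehat f_{ik}(X^i_j)-R_{ki},\ \widehat f_{ik}(X^i_j)+R_{ki}\big]. \tag{4.1}$$

Say that *$i$ loses to $k$* if $R_{ik}\le R_{ki}$. A tie is a loss for both.

**Lemma 4.1 (Failure limits losses).** *A failing block has at most $L$ losses.*

*Proof.* Let block $i$ fail and have $c$ losses. Choose a set $J$ of $F$ coordinates at which its response is missed. We count the pairs $(k,j)$ with $j\in J$ and $Y^i_j\in C_{ikj}$.

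A response that lies in $\ell$ candidates is covered, because $\ell$ left endpoints are at or below it and $\ell$ right endpoints are at or above it. So each $j\in J$ occurs in at most $\ell-1$ pairs.

If $i$ loses to $k$, then at most $t-1$ residuals of $\widehat f_{ik}$ on $Z_i$ exceed $R_{ki}$. So this $k$ occurs in at least $D$ pairs.

Hence $cD\le F(\ell-1)$. Since also $c\le m$, we have $c\le L$. $\square$

*Proof of the upper bound in Theorem 3.1.* Let $g$ be the number of failing blocks. In each pair of them, at least one loses to the other, so Lemma 4.1 gives $g(g-1)/2\le gL$. Thus $g\le\min\{N,2L+1\}$. By exchangeability, all $N$ blocks fail with the same probability, which is therefore $\mathbb E[g]/N\le\min\{N,2L+1\}/N$. $\square$

## 5 Matching construction

The next lemma is the converse of Lemma 4.1. A *tournament* on $[N]$ names a winner and a loser in each pair of distinct labels.

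**Lemma 5.1 (Few losses suffice for failure).** *For every tournament on $[N]$, there are blocks $z_1,\dots,z_N$ and a learner, not depending on $\ell$, such that every block with at most $L$ losses in the tournament fails.*

*Proof.* We choose windows, use them to prescribe prediction errors, and then inspect the left endpoints.

*Windows.* Cut the periodic sequence

$$1,2,\dots,F,\ 1,2,\dots,F,\ \dots$$

into consecutive windows $W_1,W_2,\dots$ of length $D$, all empty if $D=0$. For example, $F=3$ and $D=2$ give $\{1,2\},\{3,1\},\{2,3\},\dots$. Since $D\le F$, no window repeats an entry. Since $LD\le F(\ell-1)$, the first $L$ windows fit inside the first $\ell-1$ periods. Therefore:

1. each window omits exactly $F-D\le t-1$ elements of $[F]$;
2. each $j\in[F]$ lies in at most $\ell-1$ of $W_1,\dots,W_L$.

*Errors.* For each $i$, number its losses $1,2,\dots$ in any order. For $k\ne i$ and $j\in[n]$, choose any

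$$e_{ikj}\in\begin{cases}(1,2),&\text{if $i$ beats $k$},\\ (2,3),&\text{if the $r$th loss of $i$ is to $k$ and } j\in[F]\setminus W_r,\\ (0,1),&\text{otherwise.}\end{cases} \tag{5.1}$$

Take $Nn$ distinct covariates $x_{ij}$ and arbitrary responses $y_{ij}$, and put $z_i:=((x_{ij},y_{ij}))_{j\in[n]}$. When trained on all these blocks except $z_i$ and $z_k$, in any order, the learner predicts

$$\widehat f_{ik}(x_{ij}):=y_{ij}+e_{ikj}.$$

On all other inputs it predicts $0$. This is well defined, because the covariate determines $(i,j)$ and the training list then determines $k$. The learner is symmetric, and it is measurable because it vanishes outside a finite set.

*Endpoints.* The residuals of $\widehat f_{ik}$ on $z_i$ are $e_{ik1},\dots,e_{ikn}$. If $i$ beats $k$, they all lie in $(1,2)$. Otherwise, by property 1, all but at most $t-1$ of them lie in $(0,1)$. Thus

$$R_{ik}\in(1,2)\ \text{ if $i$ beats $k$},\qquad R_{ik}\in(0,1)\ \text{ if $k$ beats $i$}. \tag{5.2}$$

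The left endpoint of $C_{ikj}$ is $y_{ij}+e_{ikj}-R_{ki}$. It exceeds $y_{ij}$ in the first case of (5.1), where $R_{ki}<1<e_{ikj}$, and in the second, where $R_{ki}<2<e_{ikj}$.

Now let $i$ have at most $L$ losses and let $j\in[F]$. The third case of (5.1) arises only if the $r$th loss of $i$ is to $k$ and $j\in W_r$, for some $r\le L$. By property 2, this happens for at most $\ell-1$ values of $k$. So the $\ell$th smallest left endpoint exceeds $y_{ij}$. The first $F$ responses of block $i$ are all missed, and block $i$ fails. $\square$

*Proof of the lower bound in Theorem 3.1.* Seat the labels $1,\dots,2L+1$ around a circle. Let each lose to the next $L$ and beat the previous $L$. Decide every other pair of positive integers in favor of the smaller one, and restrict this tournament to $[N]$. The first $\min\{N,2L+1\}$ labels have at most $L$ losses each.

Apply Lemma 5.1 and list its blocks in uniformly random order. This law is exchangeable and finitely supported, and each $z_i$ is the test block with probability $1/N$. The failure probability is thus at least $\min\{N,2L+1\}/N$, and equality follows from the upper bound. $\square$

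### 5.1 Tie-free sharpness

Every choice of the numbers $y_{ij}$ and $e_{ikj}$ allowed above attains the bound, and the allowed choices form an open set. It remains to pick a generic point of that set.

**Proposition 5.2 (Generic examples have no ties).** *Arbitrarily near any allowed choice there is another for which:*

1. *the residuals $|y_{ij}-\widehat f_{ik}(x_{ij})|$ are all distinct;*
2. *$R_{ik}\ne R_{ki}$ for all $i\ne k$;*
3. *the endpoints of the candidates $C_{ikj}$ are all distinct;*
4. *no response equals an endpoint of a candidate or of a prediction interval.*

*Proof.* Choose the $y_{ij}$ and $e_{ikj}$ to be linearly independent over $\mathbb Q$. This is possible in any nonempty open box, since each number in turn must avoid only a countable set.

The residuals are the $e_{ikj}$, which gives the first claim, and (5.2) gives the second. The endpoints of $C_{ikj}$ are $y_{ij}+e_{ikj}\pm e_{kij'}$ for some $j'$. Such an expression determines $(i,j)$, then $k$, then the sign. The endpoints and the responses are therefore pairwise different rational combinations of independent numbers, so they are distinct. Finally, each endpoint of a prediction interval is a candidate endpoint. $\square$

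This completes the proof of Theorem 3.1.

## 6 Extension to a randomized outer rank

Because the example in Lemma 5.1 does not depend on $\ell$, it also gives the minimax formula of [3, Theorem 6.3]. That formula was obtained there from a second family of Gale–Ryser matrices.

**Corollary 6.1 (Randomized-rank law).** *Fix $t\in[n]$. Draw $\ell$ from a distribution $\pi$ on $[m]$, independently of the data and hidden from the learner. The worst-case failure probability is*

$$\frac1N\max\sum_{i=1}^N\pi\{\ell: c_iD\le F(\ell-1)\},$$

*where the maximum is over tournaments on $[N]$ and $c_i$ is the number of losses of $i$.*

*Proof.* The comparisons of Section 4 do not involve $\ell$. Breaking their ties gives a tournament and adds no losses. By Lemma 4.1, block $i$ can fail at rank $\ell$ only if $c_iD\le F(\ell-1)$ in this tournament. Averaging over $\ell$ and $i$ and using exchangeability gives the upper bound. For equality, apply Lemma 5.1 to a maximizing tournament and order its blocks uniformly at random. $\square$

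## 7 Meaning, related work, and boundaries

We explain what the proof says about the formula, identify the ideas it inherits, and state its scope.

### 7.1 What the proof explains

A failing block can afford $F(\ell-1)$ coverings of its $F$ missed responses, and each loss costs at least $D$ of them. The integer $L$ is the number of losses it can afford. The windows show that this budget can always be spent without overloading any coordinate.

The two cyclic ingredients reflect structure that extremal examples are forced to have. Suppose that $LD=F(\ell-1)$ and that $2L+1$ blocks fail. Then both counts in Section 4 are equalities. The failing blocks must form a regular tournament. For each of them, every loss must cover exactly $D$ of the $F$ chosen responses, and each of those responses must lie in exactly $\ell-1$ candidates.

### 7.2 Relation to prior work

**Jackknife+ and tournaments.** Leave-two-out comparisons, and the fact that a response lying in enough candidates is covered, come from Barber et al. [1]. The count of players with few losses goes back to Landau [6]. Barber et al. also show that the factor two cannot be removed for a single response, and they relate their example to one sketched by Vovk [10]. For a single response, Liu and Xu [7] use the integer bound $(2\ell-1)/N$, and Gasparin [5] studies randomized thresholds for the comparison count.

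**The multi-environment law.** The model and coverage target are those of Duchi et al. [2]. Theorem 3.1 and the formula in Corollary 6.1 are due to [3]. Our upper bound is the incidence count of [3] in complementary form, which removes its auxiliary degree threshold and the conversion of that threshold into $L$. From its lower bound we retain a cyclic comparison pattern, three sizes of error, a prediction table on randomly ordered blocks, and rational independence.

The main change is Lemma 5.1. In [3], every missed response is missed by exactly $N-\ell$ candidates, while the column sums of the incidence matrix must also encode who wins each comparison. These coupled requirements are what call for Gale–Ryser. In (5.1), each comparison has the right winner automatically, and only an upper bound on the coverings of each response remains.

**Wrap-around packing.** Laying pieces end to end and wrapping at a fixed length is a classical device, known in scheduling as McNaughton's rule [8]. Our windows are an instance of it.

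### 7.3 Scope

The finite-sample and asymptotic frontiers in Section 3 of [3] are arithmetic consequences of (3.1), so they follow unchanged. We have not reproved its results on unequal sizes, asymmetric ranks, stability, approximate exchangeability, computation, or interval length. Our learner is a plain lookup table. The additive representation given in [3] is not part of Theorem 3.1, and we do not use it.

## 8 Conclusion

The exact failure law comes down to the inequality $cD\le F(\ell-1)$ for a block with $c$ losses. A double count shows that failure requires it, and consecutive windows show that it allows failure. Counting the players of a tournament who can satisfy it gives $\min\{N,2L+1\}/N$.
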